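\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,times}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vV}{\bm{V}}
\newcommand{\vzero}{\bm{0}}
\newcommand{\ep}{\widehat{p}}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}
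\newcommand{\OPTT}{\mathrm{OPT}_{(2)}}
\newcommand{\innp}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof That a Single Neuron Can Be Learned\\ Under Distributional Shifts and Adversarial Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Karmalkar, Diakonikolas, and Diakonikolas (2024) showed that a primal-dual algorithm learns a single neuron to error $O(\OPT)+\eps$ when the labels are arbitrary and an adversary may reweight the data at a $\chi^2$ cost. We give a short proof of their theorem, for the same algorithm, the same step sizes, and the same range of the regularization parameter. The original argument bounds a nonconvex gap function from both sides. Ours adds the optimality conditions of the two updates, after which the nonconvexity is handled by one inequality between real numbers. The statistical part reduces to the concentration of five fixed averages, and the only external result used is Hoeffding's inequality for vectors. The proof does not need the activation to be convex, so that hypothesis can be removed from the theorem.
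\end{abstract}

\section{Introduction}

A single neuron is a function $\vx\mapsto\sigma(\vw\cdot\vx)$, where $\sigma$ is a known activation such as the ReLU. Fitting one to labeled examples under the square loss is a basic nonconvex learning task. With clean labels, perceptron-like methods solve it \cite{KS09,KKKS11}. With adversarial labels, there is strong evidence that even a constant-factor approximation is intractable for general covariates \cite{DKMR22}. Such an approximation can be found efficiently when the covariates satisfy suitable regularity conditions \cite{DGKKS20,DKTZ22,WZDD23}.

Li, Karmalkar, Diakonikolas, and Diakonikolas \cite{LKDD24} extended this guarantee to distributionally robust optimization (DRO), in which the neuron is evaluated on a worst-case reweighting of the training distribution. Their proof has many stages. It bounds a gap function from below and from above. The upper bound needs a linearization of the square loss, obtained by a case analysis with subgradients of a convex activation. Covering arguments transfer a local error bound to the sample, and conjugate duality converts the parameter error into a bound on the risk. Subsequent work on group shifts \cite{CLKD26} retains the gap function, the linearization, and the convexity hypothesis. This leads us to ask:
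\begin{center}
\emph{How much of this machinery does distributionally robust learning of a neuron require?}
\end{center}
We show that all of these steps can be avoided. Appendix~\ref{app:related} describes the earlier ideas on which our argument draws.

\subsection{Problem Setup}

The setting is that of \cite{LKDD24}, except that $\sigma$ need not be convex.

\begin{definition}[Unbounded Activation \cite{DKTZ22}]\label{def:act}
Let $0<\alpha\le\beta$. A non-decreasing $\beta$-Lipschitz function $\sigma:\R\to\R$ with $\sigma(0)=0$ is \emph{$(\alpha,\beta)$-unbounded} if $\sigma(t_1)-\sigma(t_2)\ge\alpha(t_1-t_2)$ whenever $t_1\ge t_2\ge0$.
\end{definition}

\begin{definition}[Loss, Risk, and $\OPT$]
Fix $\nu,W>0$ and a reference distribution $p_0$ of examples $(\vx,y)\in\R^d\times\R$. Let $\cB(W)$ be the centered Euclidean ball of radius $W$, and let $\ell_{\vw}:=(\sigma(\vw\cdot\vx)-y)^2$. For $p\ll p_0$, put $\chi^2(p,p_0):=\E_{p_0}(\mathrm{d}p/\mathrm{d}p_0-1)^2$ and
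\[
L(\vw,p;p_0):=\E_p\ell_{\vw}-\nu\chi^2(p,p_0),\qquad R(\vw):=\max_{p\ll p_0}L(\vw,p;p_0).
\]
Let $\vw^*$ minimize the risk $R$ over $\cB(W)$. The \emph{target distribution} $p^*$ is the maximizer of $L(\vw^*,\cdot\,;p_0)$. Finally, $\OPT:=\E_{p^*}\ell_{\vw^*}$ and $\OPTT:=\E_{p^*}\ell_{\vw^*}^2$.
\end{definition}

\noindent\textbf{Empirical Version}\quad
The learner receives $N$ independent examples from $p_0$. We write $\ep_0$ for the uniform distribution on them and $\ep^*$ for the maximizer of $L(\vw^*,\cdot\,;\ep_0)$. Given $\eps,\delta\in(0,1)$, the task is to find, with probability $1-\delta$, a vector within squared distance $O(\OPT)+\eps$ of $\vw^*$.

\subsection{Main Result}

\begin{theorem}[Main Theorem --- Informal]
Let $\sigma$ be $(\alpha,\beta)$-unbounded. Assume that the examples are bounded, that $p^*$ satisfies margin and moment conditions, that $\nu$ is large enough, and that $\vzero$ is not already a solution. Then $\widetilde O(d/\eps^2)$ examples and $\widetilde O(d\log(1/\eps))$ iterations of Algorithm~\ref{alg:main} suffice to find $\widehat{\vw}$ with $\|\widehat{\vw}-\vw^*\|_2^2\le O(\OPT)+\eps$, with high probability. The loss of $\widehat{\vw}$ under $p^*$ and its excess risk are both $O(\OPT+\eps)$.
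\end{theorem}

For convex $\sigma$, this is the main theorem of \cite{LKDD24}. The formal version, Theorem~\ref{thm:main}, also contains their bound on every primal and dual iterate. Remark~\ref{rem:compare} compares the two statements, including one constant whose printed value needs a correction to follow from their proof.

\subsection{Technical Overview}

\noindent\textbf{A Pointwise Cancellation}\quad
The obstacle in this problem is that the regularity assumptions concern only $p^*$, whereas the algorithm works with a changing distribution $\ep$ that may be far from it. Let $\Delta=\sigma(\vw\cdot\vx)-\sigma(\vw^*\cdot\vx)$ and suppose for the moment that the labels are clean. In the squared distance to $(\vw^*,\ep^*)$, a primal step gains $2\beta\,\E_{\ep}[\Delta\,(\vw-\vw^*)\cdot\vx]$. This is at least $\E_{\ep}\Delta^2$, because $\sigma$ is monotone and Lipschitz. A dual step loses at most $\E_{\ep}\Delta^2-\E_{\ep^*}\Delta^2$. The terms involving $\ep$ cancel, and the net gain $\E_{\ep^*}\Delta^2$ involves only the target. Label noise adds two terms, each bounded by Cauchy--Schwarz.

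\smallskip\noindent\textbf{A Single Potential}\quad
We insert this inequality into the usual potential function for extrapolated gradient methods. The resulting recursion keeps the iterates near $\vw^*$ and also gives the rate of convergence.

\smallskip\noindent\textbf{Sharpness from Moments}\quad
The lower bound on $\E_{\ep^*}\Delta^2$ follows deterministically from one second-moment matrix and one fourth-moment tensor. It is therefore enough to estimate a few fixed averages, and no uniform convergence over $\vw$ is needed.

\section{Preliminaries}

\noindent\textbf{Notation}\quad
We identify a distribution with its density relative to the reference distribution, which is $p_0$ for population quantities and $\ep_0$ for empirical ones. The inner product and norm in $L^2$ of the reference distribution are written $\innp{\cdot,\cdot}$ and $\|\cdot\|$; only square-integrable densities need be considered. Thus $\E_pf=\innp{f,p}$ and $\chi^2(p,p_0)=\|p-1\|^2$, and the Bregman divergence $D_\phi(\ep,\widehat q)$ of \cite{LKDD24} is $\|\ep-\widehat q\|^2$. Vectors and tensors carry the Euclidean norm $\|\cdot\|_2$ of their entries. The symbols $\widetilde O$ and $\widetilde\Omega$ suppress logarithmic factors, as well as polynomial factors in any subscripts. Throughout,
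\[
r:=\sigma(\vw^*\cdot\vx)-y,\qquad \Delta_{\vw}:=\sigma(\vw\cdot\vx)-\sigma(\vw^*\cdot\vx),\qquad\text{so that}\quad \ell_{\vw}-r^2=\Delta_{\vw}^2+2r\Delta_{\vw}.
\]

\subsection{Distributional Assumptions}

As in \cite{WZDD23}, from which \cite{LKDD24} takes its sharpness estimate, the parameters are normalized so that $\alpha\le1$ and $B\ge1$. This is no restriction, since $\alpha$ may always be decreased and $B$ increased.

\begin{assumption}[Margin]\label{as:margin}
For some $\gamma,\lambda\in(0,1]$, the event $\cE:=\{\vw^*\cdot\vx\ge\gamma\|\vw^*\|_2\}$ satisfies $\E_{p^*}[\vx\vx^\top\Ind_{\cE}]\succeq\lambda\bm I$.
\end{assumption}

\begin{assumption}[Moments]\label{as:moment}
Every unit vector $\vu$ satisfies $\E_{p^*}(\vu\cdot\vx)^4\le5B$.
\end{assumption}

In \cite{LKDD24} the projections $\vu\cdot\vx$ are assumed to be subexponential, and Assumption~\ref{as:moment} is recorded as a consequence (their Fact~2.4). We need only this consequence.

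\begin{assumption}[Boundedness]\label{as:bounded}
Almost surely under $p_0$, we have $\vu\cdot\vx\le S$ for all unit $\vu$ (that is, $\|\vx\|_2\le S$) and $|y|\le M:=C_MWB\beta\log(\beta BW/\eps)$, where $C_M$ is an absolute constant.
\end{assumption}

Taking the trace in Assumption~\ref{as:margin} gives $S^2\ge\lambda d$. We use the sharpness constant of \cite{LKDD24}, namely $c_1:=c_0^2/(24B)$ with $c_0:=\gamma\lambda\alpha/(6B\log(20B/\lambda^2))$. All that matters about its value is
\begin{equation}\label{eq:c1}
c_1\le\frac{(\alpha\gamma\lambda)^2}{864B}\le\frac{\lambda\min\{1,\beta^2\}}{864}.
\end{equation}
We also impose their condition on the regularization parameter throughout:
\begin{equation}\label{eq:nu}
\nu\ge8\beta^2\sqrt{6B}\sqrt{\OPTT+\eps}\,/c_1 .
\end{equation}
In particular, $\OPT\le\sqrt{\OPTT}\le\nu/8$. The last assumption is the standing convention $\|\vw^*\|_2^2\ge C\,\OPT+\eps$ of \cite[Section~2.1]{LKDD24}, with an explicit $C$.

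\begin{assumption}[Nontriviality]\label{as:norm}
$\|\vw^*\|_2^2\ge(10\beta^2B/c_1^2)\,\OPT+\eps$.
\end{assumption}

When it fails, $\vzero$ solves the problem. Appendix~\ref{app:zero} shows that the learner need not know which case holds.

\subsection{Auxiliary Facts}

We use two elementary inequalities. First, Cauchy--Schwarz and $ab-\nu b^2\le a^2/(4\nu)$ give, for any densities $p,q$ and any function $f$,
\begin{equation}\label{eq:change}
\E_pf-\nu\|p-q\|^2\le\E_qf+\frac{\|f\|^2}{4\nu}.
\end{equation}
Second, suppose that $\psi(z)$ is $c\|z\|^2$ plus an affine function on a Euclidean space, and that $z^+$ minimizes $\psi$ over a convex set. Expanding $\psi$ around $z^+$ and using first-order optimality gives, for every $z$ in the set,
\begin{equation}\label{eq:three}
\psi(z^+)+c\|z-z^+\|^2\le\psi(z).
\end{equation}

The next lemma is a version of the sharpness bound of \cite{WZDD23}.

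\begin{lemma}[Sharpness]\label{lem:sharp}
Suppose that a distribution $q$ satisfies
\begin{equation}\label{eq:moments}
\E_q[\vx\vx^\top\Ind_{\cE}]\succeq\tfrac{\lambda}{2}\bm I\qquad\text{and}\qquad\E_q(\vu\cdot\vx)^4\le6B\ \text{ for all unit }\vu.
\end{equation}
Then $\E_q\Delta_{\vw}^2\ge4c_1\|\vw-\vw^*\|_2^2$ whenever $\|\vw-\vw^*\|_2\le3\|\vw^*\|_2$.
\end{lemma}
\begin{proof}
Write $\vw-\vw^*=e\vu$ with $e\ge0$ and $\vu$ a unit vector, and let $\xi=\vu\cdot\vx$. The activation is monotone and has slope at least $\alpha$ on $[0,\infty)$. Hence, on $\cE$,
\[
|\Delta_{\vw}|\ge\alpha\min\{e|\xi|,\gamma\|\vw^*\|_2\}\ge\frac{\alpha\gamma e}{3}\min\{|\xi|,1\}.
\]
For $\theta=\lambda/(12B)\le1/2$ we have $\min\{\xi^2,1\}\ge2\theta\xi^2-\theta^2\xi^4$. Therefore, by \eqref{eq:moments} and \eqref{eq:c1},
\[
\E_q\Delta_{\vw}^2\ge\frac{(\alpha\gamma e)^2}{9}\,(\theta\lambda-6B\theta^2)=\frac{(\alpha\gamma\lambda)^2}{216B}\,e^2\ge4c_1e^2.\qedhere
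\]
\end{proof}

The target distributions are found by completing a square.

\begin{lemma}[Closed Form]\label{lem:closed}
Let the reference distribution be $q_0\in\{p_0,\ep_0\}$, and suppose that the function $\rho:=1+(r^2-\E_{q_0}r^2)/(2\nu)$ is nonnegative. Then, for every $\vw$ and every density $p$,
\begin{equation}\label{eq:square}
L(\vw,p;q_0)=L(\vw^*,\rho;q_0)+\E_p[\ell_{\vw}-r^2]-\nu\|p-\rho\|^2.
\end{equation}
In particular, $\rho$ is the unique maximizer of $L(\vw^*,\cdot\,;q_0)$.
\end{lemma}
\begin{proof}
Both $p$ and $\rho$ have mean $1$, so $2\nu\innp{\rho-1,p-\rho}=\E_pr^2-\E_\rho r^2$. Now substitute the expansion $\|p-1\|^2=\|\rho-1\|^2+2\innp{\rho-1,p-\rho}+\|p-\rho\|^2$ into the definition of $L$.
\end{proof}

The lemma applies to $p_0$, because $\E_{p_0}r^2=L(\vw^*,p_0;p_0)\le L(\vw^*,p^*;p_0)\le\OPT\le\nu/8$. Thus
\begin{equation}\label{eq:pstar}
p^*=1+\frac{r^2-\E_{p_0}r^2}{2\nu}\ge\frac{15}{16}+\frac{r^2}{2\nu}.
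\end{equation}
The following lemma collects what we need from the sample. It is proved in Appendix~\ref{app:conc}.

\begin{lemma}[Empirical Target]\label{lem:sample}
Let $N=\widetilde\Omega_{B,S,\beta,\alpha,\gamma,\lambda}\big(\frac{W^4}{\eps^2}(1+\frac{W^4}{\nu^2})(1+W^4)\log\frac{10}{\delta}\big)$. With probability at least $1-\delta$, Lemma~\ref{lem:closed} applies to $\ep_0$, the density $\ep^*$ is at least $1/2$, the distribution $\ep^*$ satisfies \eqref{eq:moments}, and
\begin{equation}\label{eq:noise}
\E_{\ep^*}r^4\le\OPTT+\eps,\qquad \frac{10\beta^2B}{c_1}\,\E_{\ep^*}r^2\le\Gamma:=\frac{10\beta^2B}{c_1}\,\OPT+\frac{c_1\eps}{8}.
\end{equation}
\end{lemma}

\section{Algorithm and Convergence Analysis}

Let $\vV(\vw,\ep):=2\beta\,\E_{\ep}[(\sigma(\vw\cdot\vx)-y)\vx]$, $\kappa:=2\beta^2S^2d$, and $G:=2\beta S\sqrt d(\sqrt2\beta WS+M)$. By Assumption~\ref{as:bounded}, the map $\vw\mapsto2\beta(\sigma(\vw\cdot\vx)-y)\vx$ is $\kappa$-Lipschitz and has norm at most $G$ on $\cB(W)$. With $H:=\max\{\kappa,G\}$, it follows that for $\vw,\vw'\in\cB(W)$,
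\begin{equation}\label{eq:lip}
\|\vV(\vw,\ep)-\vV(\vw',\ep')\|_2\le H\big(\|\vw-\vw'\|_2+\|\ep-\ep'\|\big).
\end{equation}
Algorithm~\ref{alg:main} is the method of \cite{LKDD24} in this notation. We omit its clipping of labels to $[-M,M]$, which has no effect under Assumption~\ref{as:bounded}. An iteration takes $O(Nd)$ operations and one projection onto the simplex, so it runs in near-linear time.

\begin{algorithm}[ht]
\KwIn{$N$ examples; parameters $\nu,W,H,c_1$, and $\nu_0=768\beta^4B\eps/c_1$}
$m_0=\min\{\nu_0,1/4\}$, \ $m=\min\{\nu,c_1/8\}$, \ $\eta=m/(2H)$\;
$a_0=A_0=0$, \ $\vw_0=\vzero$, \ $\vV_{-1}=\vV_0=\vV(\vw_0,\ep_0)$\;
\For{$i=1,\dots,k$}{
$a_i=(1+\eta)^{i-1}m_0/(2H)$, \ $A_i=A_{i-1}+a_i$\;
$\vg_{i-1}=\vV_{i-1}+\frac{a_{i-1}}{a_i}(\vV_{i-1}-\vV_{i-2})$\;
$\vw_i=\argmin_{\vw\in\cB(W)}\big\{a_i\,\vg_{i-1}\cdot\vw+\frac{1+c_1A_{i-1}/2}{2}\|\vw-\vw_{i-1}\|_2^2\big\}$\;
$\ep_i=\argmax_{\ep\ll\ep_0}\big\{a_iL(\vw_i,\ep;\ep_0)-(\nu_0+\nu A_{i-1})\|\ep-\ep_{i-1}\|^2\big\}$\;
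$\vV_i=\vV(\vw_i,\ep_i)$\;
}
\caption{The primal-dual algorithm of \cite{LKDD24}}\label{alg:main}
\end{algorithm}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\sigma$ be $(\alpha,\beta)$-unbounded, let Assumptions~\ref{as:margin}--\ref{as:norm} and \eqref{eq:nu} hold, and let $N$ be as in Lemma~\ref{lem:sample}. Put $D_0:=\frac12\|\vw^*-\vw_0\|_2^2+\nu_0\chi^2(\ep^*,\ep_0)$. With probability at least $1-\delta$, we have $\chi^2(\ep^*,\ep_0)\le c_1/(1536\beta^4B)$ and, for all $k\ge1$,
\begin{equation}\label{eq:main}
\frac{c_1}{4}\|\vw_k-\vw^*\|_2^2+\nu\|\ep_k-\ep^*\|^2\le\frac{D_0}{A_k}+\frac{10\beta^2B}{c_1}\,\OPT+\frac{c_1\eps}{8}.
\end{equation}
On the same event, for all $k\ge k_0:=\frac2\eta\log\big(1+\frac{D_0}{m_0\eps}\big)=\widetilde O\big(\frac{\max\{\kappa,G\}}{\min\{\nu,c_1\}}\log(1+\frac{D_0}{\eps})\big)$,
\begin{align}
\|\vw_k-\vw^*\|_2^2&\le C_3^2\,\OPT+\eps,\label{eq:dist}\\
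\E_{p^*}\ell_{\vw_k}&\le(2+10B\beta^2C_3^2)\,\OPT+10\beta^2B\eps,\label{eq:loss}\\
R(\vw_k)-R(\vw^*)&\le C_4(\OPT+\eps),\label{eq:risk}
\end{align}
where $C_3=16\beta\sqrt B/c_1$ and $C_4=1+3\sqrt{5B}\beta^2C_3^2+c_1\sqrt{5B}\beta^2C_3^4$.
\end{theorem}

\begin{remark}[Comparison with Theorem~3.1 of \cite{LKDD24}]\label{rem:compare}
The $\chi^2$ bound and $C_3$ are the same as there. Inequalities \eqref{eq:main}--\eqref{eq:loss} imply their counterparts with the printed constants; for example, the right side of \eqref{eq:main} appears there with $60$ in place of $10$ and $\eps$ in place of $c_1\eps/8$. Their sample size has the factor $d+W^4\log(1/\delta)$ where ours has $(1+W^4)\log(10/\delta)$. Up to a constant, ours is no larger for $W\ge1$, and for $W<1$ their Lemma~C.6 also requires the extra $\log(1/\delta)$.

The risk constant differs. It is printed there as $1+2(10B\beta^2+c_1)C_3+c_1\sqrt{5B}\beta^2C_3^2$. This value comes from writing $C_3$ for $C_3^2$ when the distance bound is squared in their Appendix~F.2. With the square restored, their constant is larger than our $C_4$. We make no claim about the value as printed.
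\end{remark}

\noindent\textbf{Organization}\quad
Section~\ref{sec:key} proves the inequality that handles the nonconvexity. Section~\ref{sec:potential} turns it into a recursion, and Section~\ref{sec:proof} solves the recursion. For the rest of this section we work on the event of Lemma~\ref{lem:sample}.

\subsection{One-Point Monotonicity}\label{sec:key}

The left side of the next inequality is what the two updates contribute to the change in squared distance to $(\vw^*,\ep^*)$, when the primal update is given weight $\omega$.

\begin{lemma}[Key Inequality]\label{lem:key}
For every $\vw$, every density $\ep$, and every $\omega\in[1,2]$,
\[
\innp{\ell_{\vw}-r^2,\ep-\ep^*}-\nu\|\ep-\ep^*\|^2-\omega\vV(\vw,\ep)\cdot(\vw-\vw^*)\le\Gamma+2c_1\|\vw-\vw^*\|_2^2-\E_{\ep^*}\Delta_{\vw}^2 .
\]
\end{lemma}
\begin{proof}
Let $\Delta=\Delta_{\vw}$, $e=\|\vw-\vw^*\|_2$, and $t=\omega\beta(\vw-\vw^*)\cdot\vx$, so that $\omega\vV(\vw,\ep)\cdot(\vw-\vw^*)=\E_{\ep}[2(\Delta+r)t]$. Since $\sigma$ is monotone and $\beta$-Lipschitz, $\Delta$ lies between $0$ and $t$. Hence, at every example,
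\[
\ell_{\vw}-r^2-2(\Delta+r)t=\Delta(\Delta-2t)+2r(\Delta-t)\le f:=2r(\Delta-t),\qquad |f|\le2|rt|.
\]
The left side of the lemma is therefore at most
\[
\E_{\ep}f-\nu\|\ep-\ep^*\|^2-\E_{\ep^*}[\Delta^2+2r\Delta]\ \le\ -\E_{\ep^*}\Delta^2-2\E_{\ep^*}[rt]+\frac2\nu\,\E_{\ep^*}[r^2t^2],
\]
where we used \eqref{eq:change} and then $\|f\|^2\le2\E_{\ep^*}f^2$, which holds because $\ep^*\ge1/2$. By \eqref{eq:moments},
\[
\E_{\ep^*}t^2\le(\E_{\ep^*}t^4)^{1/2}\le4\beta^2\sqrt{6B}\,e^2\le10\beta^2Be^2 .
\]
Cauchy--Schwarz, \eqref{eq:noise}, and \eqref{eq:nu} now give
\[
2\big|\E_{\ep^*}[rt]\big|\le2e\sqrt{c_1\Gamma}\le\Gamma+c_1e^2,\qquad
\frac2\nu\,\E_{\ep^*}[r^2t^2]\le\frac{8\beta^2\sqrt{6B}\sqrt{\OPTT+\eps}}{\nu}\,e^2\le c_1e^2.\qedhere
\]
\end{proof}

\subsection{Upper Bound on the Potential}\label{sec:potential}

Let $\mu_i:=1+c_1A_i/2$ and $\tau_i:=\nu_0+\nu A_i$ be the proximal weights of the algorithm. Summing a geometric series gives $A_i=\frac{m_0}{m}((1+\eta)^i-1)$, and so
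\begin{equation}\label{eq:step}
2Ha_i=m_0+mA_{i-1}\le\min\{\tau_{i-1},\,\mu_{i-1}/4\}.
\end{equation}
Write $e_i:=\|\vw_i-\vw^*\|_2$, $\vh_i:=a_i(\vV_i-\vV_{i-1})$, and $\omega_i:=2-1/\mu_i\in[1,2]$. The potential is
\[
\Phi_i:=\omega_iP_i+\tau_i\|\ep_i-\ep^*\|^2,\qquad\text{where}\quad P_i:=\frac{\mu_i}{2}e_i^2-\vh_i\cdot(\vw_i-\vw^*)+\frac{\|\vh_i\|_2^2}{\mu_i}.
\]
The weight $\omega_i$ serves only to save a factor of $2$ in \eqref{eq:main}. Young's inequality gives
\begin{equation}\label{eq:P}
\frac{\mu_i}{4}e_i^2\le P_i\le\mu_ie_i^2+\frac{2\|\vh_i\|_2^2}{\mu_i}.
\end{equation}
Since $\vh_0=\vzero$ and $\omega_i\mu_i=1+c_1A_i$, we have
\begin{equation}\label{eq:Phi}
\Phi_0=D_0,\qquad\Phi_i\ge\frac{1+c_1A_i}{4}\,e_i^2+\nu A_i\|\ep_i-\ep^*\|^2 .
\end{equation}

\begin{lemma}[One Iteration]\label{lem:step}
For all $i\ge1$, \ $\Phi_i\le\Phi_{i-1}+a_i\big(\Gamma+3c_1e_i^2-\E_{\ep^*}\Delta_{\vw_i}^2\big)$.
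\end{lemma}
\begin{proof}
Let $X=\|\vw_i-\vw_{i-1}\|_2^2$ and $Y=\|\ep_i-\ep_{i-1}\|^2$. By \eqref{eq:square}, the density $\ep_i$ minimizes
$-a_i\innp{\ell_{\vw_i}-r^2,\ep}+\nu a_i\|\ep-\ep^*\|^2+\tau_{i-1}\|\ep-\ep_{i-1}\|^2$. Comparing it with $\ep^*$ through \eqref{eq:three}, we get
\begin{equation}\label{eq:dual}
\tau_i\|\ep_i-\ep^*\|^2-\tau_{i-1}\|\ep_{i-1}-\ep^*\|^2\le a_i\big(\innp{\ell_{\vw_i}-r^2,\ep_i-\ep^*}-\nu\|\ep_i-\ep^*\|^2\big)-\tau_{i-1}Y.
\end{equation}
Comparing $\vw_i$ with $\vw^*$ in the same way, and using $a_i\vg_{i-1}=a_i\vV_i-\vh_i+\vh_{i-1}$, we get
\[
(a_i\vV_i-\vh_i+\vh_{i-1})\cdot(\vw_i-\vw^*)\le\frac{\mu_{i-1}}{2}\big(e_{i-1}^2-e_i^2-X\big).
\]
Here $\vh_{i-1}\cdot(\vw_i-\vw_{i-1})\ge-\|\vh_{i-1}\|_2^2/\mu_{i-1}-\mu_{i-1}X/4$ and $\mu_i-\mu_{i-1}=c_1a_i/2$. Therefore
\begin{equation}\label{eq:primal}
P_i-P_{i-1}\le-a_i\vV_i\cdot(\vw_i-\vw^*)+\frac{c_1a_i}{4}e_i^2+\frac{\|\vh_i\|_2^2}{\mu_i}-\frac{\mu_{i-1}}{4}X.
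\end{equation}
Next, $0\le\omega_i-\omega_{i-1}\le\min\{1,c_1a_i/(2\mu_i)\}$, so \eqref{eq:P} gives $(\omega_i-\omega_{i-1})P_i\le c_1a_ie_i^2/2+2\|\vh_i\|_2^2/\mu_i$. Add this inequality, \eqref{eq:dual}, and $\omega_{i-1}$ times \eqref{eq:primal}. By Lemma~\ref{lem:key} with $\omega=\omega_{i-1}$, the result is
\[
\Phi_i-\Phi_{i-1}\le a_i\big(\Gamma+3c_1e_i^2-\E_{\ep^*}\Delta_{\vw_i}^2\big)+\Big[\frac{4\|\vh_i\|_2^2}{\mu_i}-\frac{\mu_{i-1}}{4}X-\tau_{i-1}Y\Big].
\]
The bracket is nonpositive, since \eqref{eq:lip} and \eqref{eq:step} give
\[
\frac{4\|\vh_i\|_2^2}{\mu_i}\le\frac{8H^2a_i^2}{\mu_i}(X+Y)\le Ha_i(X+Y)\le\frac{\mu_{i-1}}{4}X+\tau_{i-1}Y.\qedhere
\]
\end{proof}

\subsection{Proof of Main Theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The closed form of $\ep^*$, the bound $\ep^*\ge1/2$, and \eqref{eq:noise}, \eqref{eq:nu}, \eqref{eq:c1} give
\begin{equation}\label{eq:chi}
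\chi^2(\ep^*,\ep_0)\le\frac{\E_{\ep_0}r^4}{4\nu^2}\le\frac{\OPTT+\eps}{2\nu^2}\le\frac{c_1^2}{768\beta^4B}\le\frac{c_1}{1536\beta^4B}.
\end{equation}
Thus $D_0\le(\|\vw^*\|_2^2+\eps)/2$. By Assumption~\ref{as:norm}, it follows that $D_0\le\|\vw^*\|_2^2$ and $\Gamma\le c_1\|\vw^*\|_2^2$.

We show by induction that $\Phi_i\le D_0+A_i\Gamma$. This holds for $i=0$, so suppose that it holds for $i-1$. Since $H\ge2\beta^2\lambda\ge3c_1$, inequality \eqref{eq:step} gives $3c_1a_i\le(1+c_1A_i)/8$. Dropping the term $-\E_{\ep^*}\Delta_{\vw_i}^2$ from Lemma~\ref{lem:step} and using \eqref{eq:Phi}, we obtain
\[
\frac{1+c_1A_i}{4}\,e_i^2\le\Phi_i\le D_0+A_i\Gamma+3c_1a_ie_i^2\le(1+c_1A_i)\Big(\|\vw^*\|_2^2+\frac{e_i^2}{8}\Big).
\]
Hence $e_i\le3\|\vw^*\|_2$, and Lemma~\ref{lem:sharp} yields $\E_{\ep^*}\Delta_{\vw_i}^2\ge4c_1e_i^2$. Lemma~\ref{lem:step} now gives $\Phi_i\le\Phi_{i-1}+a_i\Gamma$, which completes the induction.

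Dividing $\Phi_k\le D_0+A_k\Gamma$ by $A_k$ and using \eqref{eq:Phi} proves \eqref{eq:main}. Let $k\ge k_0$. As $\eta\le1$, we have $\log(1+\eta)\ge\eta/2$, so $A_k\ge D_0/(m\eps)\ge8D_0/(c_1\eps)$. Then \eqref{eq:main} gives $e_k^2\le(40\beta^2B/c_1^2)\,\OPT+\eps$, which implies \eqref{eq:dist}. Finally, \eqref{eq:loss} and \eqref{eq:risk} follow from \eqref{eq:dist} by Lemma~\ref{lem:risk}.
\end{proof}

\section{Conclusion}

The guarantee of \cite{LKDD24} rests on a cancellation between the primal and dual updates. It holds for every monotone Lipschitz activation and every dual iterate, and the distributional assumptions enter only afterwards, through moments of the target. Our argument still uses the lower bound \eqref{eq:nu} on $\nu$, both for the closed form of the target and to absorb the noise in Lemma~\ref{lem:key}. It would be interesting to determine which guarantees survive for smaller $\nu$.

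\begin{thebibliography}{DGKKS20}
\small
\bibitem[CLKD26]{CLKD26} G.~Cao, S.~Li, S.~Karmalkar, and J.~Diakonikolas. Robust learning of a group DRO neuron. In \emph{AISTATS}, PMLR 300:4006--4014, 2026. arXiv:2601.18115.
\bibitem[CP11]{CP11} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vision}, 40, 2011.
\bibitem[DGKKS20]{DGKKS20} I.~Diakonikolas, S.~Goel, S.~Karmalkar, A.~Klivans, and M.~Soltanolkotabi. Approximation schemes for ReLU regression. In \emph{COLT}, 2020.
\bibitem[DKMR22]{DKMR22} I.~Diakonikolas, D.~Kane, P.~Manurangsi, and L.~Ren. Hardness of learning a single neuron with adversarial label noise. In \emph{AISTATS}, 2022.
\bibitem[DKTZ22]{DKTZ22} I.~Diakonikolas, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Learning a single neuron with adversarial label noise via gradient descent. In \emph{COLT}, 2022.
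\bibitem[DN19]{DN19} J.~Duchi and H.~Namkoong. Variance-based regularization with convex objectives. \emph{J. Mach. Learn. Res.}, 20, 2019.
\bibitem[JN19]{JN19} A.~Juditsky and A.~Nemirovski. Signal recovery by stochastic optimization. \emph{Autom. Remote Control}, 80, 2019.
\bibitem[KKKS11]{KKKS11} S.~Kakade, A.~Kalai, V.~Kanade, and O.~Shamir. Efficient learning of generalized linear and single index models with isotonic regression. In \emph{NIPS}, 2011.
\bibitem[KS09]{KS09} A.~Kalai and R.~Sastry. The Isotron algorithm: High-dimensional isotonic regression. In \emph{COLT}, 2009.
\bibitem[KLL22]{KLL22} G.~Kotsalis, G.~Lan, and T.~Li. Simple and optimal methods for stochastic variational inequalities, I: Operator extrapolation. \emph{SIAM J. Optim.}, 32, 2022. arXiv:2011.02987.
\bibitem[LKDD24]{LKDD24} S.~Li, S.~Karmalkar, I.~Diakonikolas, and J.~Diakonikolas. Learning a single neuron robustly to distributional shifts and adversarial label noise. In \emph{NeurIPS}, 2024. arXiv:2411.06697.
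\bibitem[MT20]{MT20} Y.~Malitsky and M.~K. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. \emph{SIAM J. Optim.}, 30, 2020.
\bibitem[Pin94]{Pin94} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22(4):1679--1706, 1994.
\bibitem[WZDD23]{WZDD23} P.~Wang, N.~Zarifis, I.~Diakonikolas, and J.~Diakonikolas. Robustly learning a single neuron via sharpness. In \emph{ICML}, 2023. arXiv:2306.07892.
\end{thebibliography}

\appendix
\begin{center}{\Large\bfseries Supplementary Material}\end{center}

\paragraph{Organization}
Appendix~\ref{app:related} discusses earlier work. Appendices~\ref{app:conc} and~\ref{app:risk} contain the two remaining steps in the proof of Theorem~\ref{thm:main}. Appendix~\ref{app:extra} gives two further consequences of our lemmas and is not used in that proof.

\section{Related Work}\label{app:related}

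\paragraph{Learning Noisy Neurons}
The inequality $\beta\Delta_{\vw}\,(\vw-\vw^*)\cdot\vx\ge\Delta_{\vw}^2$ behind Lemma~\ref{lem:key} is the basis of the analyses of Isotron and GLMtron \cite{KS09,KKKS11}. Juditsky and Nemirovski \cite{JN19} treat estimation in such models as a monotone variational inequality. The margin condition and its link to sharpness are due to \cite{WZDD23}. Lemma~\ref{lem:sharp} follows their idea, with a Paley--Zygmund-type bound in place of a tail cutoff.

\paragraph{Distributionally Robust Optimization}
The problem, the algorithm, and the theorem for convex activations belong to \cite{LKDD24}. We also keep three ideas from their proof. They are the use of the closed form of $p^*$ to compare it with $\ep^*$ (see also \cite{DN19}), the control of the noise term by fourth moments and the $\chi^2$ penalty, and the localization of the iterates by induction. The closest later work we know of is \cite{CLKD26}. It simplifies the linearization step for mixtures of finitely many groups, but it imposes assumptions on every group and competes with the worst group's loss. It therefore does not give Theorem~\ref{thm:main}.

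\paragraph{Extrapolated Gradient Methods}
The telescoping that leads to $P_i$ is standard \cite{CP11,MT20,KLL22}. In particular, Kotsalis, Lan, and Li \cite{KLL22} show that operator extrapolation converges linearly when strong monotonicity holds only relative to the solution. Our main observation is that the primal-dual field of the DRO problem has an approximate, local form of this property.

\section{Concentration}\label{app:conc}

\begin{fact}[{Vector Hoeffding Inequality; a special case of \cite[Theorem~3.5]{Pin94}}]\label{fact:hoeffding}
Let $Z_1,\dots,Z_N$ be i.i.d.\ random elements of a Euclidean space with $\|Z_j\|_2\le b$. For every $\zeta>0$,
\[
\Pr\Big[\Big\|\frac1N\sum_{j=1}^NZ_j-\E Z_1\Big\|_2>\zeta\Big]\le2\exp\Big(-\frac{N\zeta^2}{8b^2}\Big).
\]
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Let $U:=(\beta WS+M)^2$, which bounds $\ell_{\vw}$ for $\vw\in\cB(W)$. Let $\rho$ be the population density in \eqref{eq:pstar}, so that $15/16\le\rho\le1+U/\nu$. Take
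\[
\zeta:=\min\Big\{\frac{\lambda}{4S^2},\frac{B}{2S^4},\frac{\eps}{2U^2},\frac{c_1^2\eps}{160\beta^2BU}\Big\}\le\frac14,\qquad N\ge\frac{8(1+U/\nu)^2}{\zeta^2}\log\frac{10}{\delta}.
\]
This sample size has the stated order, because $U=\widetilde O_{B,S,\beta}(W^2)$ and, by Assumption~\ref{as:norm}, $W^2\ge\eps$. Consider the five functions
\[
f=1,\quad \vx\vx^\top\Ind_{\cE},\quad \vx^{\otimes4},\quad r^4,\quad r^2,\qquad\text{with norms at most}\qquad b_f=1,\ S^2,\ S^4,\ U^2,\ U.
\]
By Fact~\ref{fact:hoeffding} and a union bound, with probability at least $1-\delta$ all five satisfy $\|\E_{\ep_0}[\rho f]-\E_{p^*}f\|_2\le\zeta b_f$.

The case $f=1$ says that $s:=\E_{\ep_0}\rho-1$ has $|s|\le\zeta$. Consequently,
\[
1+\frac{r^2-\E_{\ep_0}r^2}{2\nu}=\rho-s\ge\frac12 ,
\]
so Lemma~\ref{lem:closed} applies to $\ep_0$ and identifies this function as $\ep^*$. Thus $\E_{\ep^*}f=\E_{\ep_0}[\rho f]-s\,\E_{\ep_0}f$ is within $2\zeta b_f$ of $\E_{p^*}f$. For the four nonconstant functions, these errors are at most $\lambda/2$, $B$, $\eps$, and $c_1^2\eps/(80\beta^2B)$, respectively. The last two bounds give \eqref{eq:noise}. The first two give \eqref{eq:moments} when paired with the unit-norm tensors $\vu\vu^\top$ and $\vu^{\otimes4}$.
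\end{proof}

\section{From Parameter Error to Loss and Risk}\label{app:risk}

\begin{lemma}\label{lem:risk}
If $\|\vw-\vw^*\|_2^2\le C_3^2\,\OPT+\eps$, then \eqref{eq:loss} and \eqref{eq:risk} hold with $\vw$ in place of $\vw_k$.
\end{lemma}
\begin{proof}
Let $\Delta=\Delta_{\vw}$ and $K:=\sqrt{5B}\beta^2(C_3^2\,\OPT+\eps)$. Assumption~\ref{as:moment} gives $\E_{p^*}\Delta^2\le(\E_{p^*}\Delta^4)^{1/2}\le K$. Hence $\E_{p^*}\ell_{\vw}\le2\,\OPT+2K$, which implies \eqref{eq:loss}.

For the risk, let $f=\Delta^2+2r\Delta$, so that $f\le r^2+2\Delta^2$ and $f^2\le2\Delta^4+8r^2\Delta^2$. By \eqref{eq:square}, \eqref{eq:change}, and $p^*\ge1/2$,
\[
R(\vw)-R(\vw^*)=\max_p\big\{\E_pf-\nu\|p-p^*\|^2\big\}\le\E_{p^*}f+\frac{\E_{p^*}f^2}{2\nu}\le\OPT+2K+\frac{K^2+4K\sqrt{\OPTT}}{\nu}.
\]
Since $C_3\ge1$, we have $K\le\sqrt{5B}\beta^2C_3^2(\OPT+\eps)$. Since $\OPT+\eps\le2\sqrt{\OPTT+\eps}$, condition \eqref{eq:nu} then gives $K\le c_1C_3^2\nu$. Also $4\sqrt{\OPTT}\le\nu$. The excess risk is therefore at most $\OPT+(3+c_1C_3^2)K\le C_4(\OPT+\eps)$.
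\end{proof}

\section{Further Consequences}\label{app:extra}

\subsection{Testing the Zero Vector}\label{app:zero}

As proposed in \cite{LKDD24}, a learner can dispense with Assumption~\ref{as:norm} by comparing $\vw_k$ with $\vzero$. Here is a test that does so. For $\vw\in\cB(W)$, let
\[
J(\vw):=\eps+\E_{p_0}\big[\ell_{\vw}+\ell_{\vw}^2/(4\nu)\big].
\]
By \eqref{eq:change} with $q=p_0$, we have $J(\vw)\ge\eps+R(\vw)$. By \eqref{eq:pstar}, $\OPT=\E_{p_0}r^2+2\nu\chi^2(p^*,p_0)$. Hence $R(\vw)\ge\E_{p^*}\ell_{\vw}-\OPT/2$, and $R(\vw)\ge R(\vw^*)\ge\OPT/2$. It follows that
\begin{equation}\label{eq:Jlow}
2J(\vw)\ge\max\{\OPT+\eps,\ \E_{p^*}\ell_{\vw}\}.
\end{equation}
Call $\vw$ \emph{good} if it satisfies the hypothesis of Lemma~\ref{lem:risk}. We have $\ell_{\vw}\le2r^2+2\Delta_{\vw}^2$, $\ell_{\vw}^2\le8r^4+8\Delta_{\vw}^4$, and $p^*\ge\max\{1/2,r^2/(2\nu)\}$. So, with $K$ as in that lemma, every good $\vw$ satisfies
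\begin{equation}\label{eq:Jup}
J(\vw)\le\eps+8\,\OPT+4K+4K^2/\nu\le8C_4(\OPT+\eps).
\end{equation}

Run Algorithm~\ref{alg:main}, computing $k_0$ with $W^2$ in place of $D_0$. By Fact~\ref{fact:hoeffding}, $O(N)$ fresh examples give, with probability $1-\delta$, estimates $\widehat J(\vzero)$ and $\widehat J(\vw_k)$ with additive error at most $\eps/2$. These are correct within a factor of $2$. Return $\vzero$ if $\widehat J(\vzero)\le64C_4\widehat J(\vw_k)$, and return $\vw_k$ otherwise.

If Assumption~\ref{as:norm} fails, then $\vzero$ is good, and \eqref{eq:Jlow} and \eqref{eq:Jup} show that it is returned. If the assumption holds, then $\vw_k$ is good with probability $1-\delta$. Should $\vzero$ be returned in that case, \eqref{eq:Jup} gives $J(\vzero)=O(\OPT+\eps)$. Lemma~\ref{lem:sharp} for $p^*$ and \eqref{eq:Jlow} then give
\[
4c_1\|\vw^*\|_2^2\le\E_{p^*}\Delta_{\vzero}^2\le2\,\E_{p^*}\ell_{\vzero}+2\,\OPT\le8J(\vzero)=O(\OPT+\eps).
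\]
In all cases the output is within squared distance $O(\OPT+\eps)$ of $\vw^*$, with probability at least $1-2\delta$.

\subsection{Omitting the Dual Update}

If only \eqref{eq:dist}--\eqref{eq:risk} are wanted, the examples need not be reweighted. Projected GLMtron \cite{KKKS11,WZDD23} attains these bounds in a number of iterations that does not depend on $d$ or $\nu$.

\begin{proposition}
Assume the hypotheses of Theorem~\ref{thm:main} and the event of Lemma~\ref{lem:sample}. Let $T=\sqrt{12B}$, $s=1/(4\beta^2T)$, and $\vw_0=\vzero$, and let $\vw_{i+1}$ be the projection of $\vw_i-s\vV(\vw_i,\ep_0)$ onto $\cB(W)$. Then
\[
\|\vw_k-\vw^*\|_2^2\le(1-2sc_1)^k\|\vw^*\|_2^2+\Gamma/c_1 .
\]
Hence \eqref{eq:dist}--\eqref{eq:risk} hold after $O\big((\beta^2\sqrt B/c_1)\log(2W^2/\eps)\big)$ iterations.
\end{proposition}
\begin{proof}
Let $e_i=\|\vw_i-\vw^*\|_2$, $u=(\vw_i-\vw^*)\cdot\vx$, and $\Delta=\Delta_{\vw_i}$, and suppose that $e_i\le\|\vw^*\|_2$. Since $\ep^*\ge1/2$, unit projections of $\vx$ under $\ep_0$ have fourth moment at most $T^2$ and second moment at most $T$. In particular, $\|\vV(\vw_i,\ep_0)\|_2^2\le4\beta^2T\,\E_{\ep_0}(\Delta+r)^2$. By \eqref{eq:chi}, $\|\ep^*-1\|\le c_1/(8\beta^2T)$, so Lemma~\ref{lem:sharp} gives
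\[
\E_{\ep_0}\Delta^2\ge\E_{\ep^*}\Delta^2-\|\ep^*-1\|\,\beta^2Te_i^2\ge2c_1e_i^2 .
\]
Projection does not increase the distance to $\vw^*$, and $\beta\Delta u\ge\Delta^2$. Therefore
\[
\frac{e_{i+1}^2-e_i^2}{2s}\le\E_{\ep_0}\big[-2\beta(\Delta+r)u+\Delta^2+r^2\big]\le-c_1e_i^2+\Big(1+\frac{\beta^2T}{c_1}\Big)\E_{\ep_0}r^2\le\Gamma-c_1e_i^2 ,
\]
where the last step uses $\E_{\ep_0}r^2\le2\E_{\ep^*}r^2$ and \eqref{eq:noise}. As $2sc_1\le1$ and $\Gamma\le c_1\|\vw^*\|_2^2$, we again have $e_{i+1}\le\|\vw^*\|_2$. The recursion thus holds for all $i$. Unrolling it proves the first claim, and Lemma~\ref{lem:risk} gives the second.
\end{proof}

\end{document}
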